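# Memory Capacity of Two-Layer ReLU Networks for Arbitrary Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer ReLU network fits arbitrary real labels on $n$ points of $\mathbb R^d$ with $O(\lceil n/d\rceil)$ neurons if the points are in general position, and with $n$ neurons in any case. Sparse, quantized, and categorical data are rarely in general position, which leaves a gap of a factor $d$ for them. We close this gap, up to an absolute constant, for every finite dataset: the required width is of the order of the largest value of $|S|/(1+\dim\operatorname{aff}S)$ over subsets $S$ of the data. The proof colors the data so that no point lies in the affine hull of the earlier points of any one color, and obtains this coloring from a Sylvester–Gallai inequality. We evaluate the resulting formula on low-dimensional data models and extend it to vector-valued labels.

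## 1 Introduction

The number of neurons needed to fit arbitrary labels on a dataset is one of the oldest measures of the expressivity of neural networks. The basic result is due to Baum [3]: one hidden layer of $\lceil n/d\rceil$ threshold units realizes every dichotomy of $n$ points in general position in $\mathbb R^d$. Yun, Sra, and Jadbabaie [19] adapted the construction to ReLU classifiers. Bubeck, Eldan, Lee, and Mikulincer [5] showed that $4\lceil n/d\rceil$ ReLU neurons fit arbitrary real labels, which is optimal up to a constant factor. Comparable bounds hold for other activations on generic data [12] and, up to logarithmic factors, for random data [13].

These results rest on the absence of affine dependencies. Baum's construction passes a hyperplane through $d$ points and needs that hyperplane to miss all the others. For data on a grid or on a union of subspaces, it may contain a large part of the dataset. Without assumptions on the data, the standard bound for one hidden layer is $n$ neurons [20]. Better bounds are known for deeper networks [17, 19], and for particular sets such as the Boolean cube, where the relevant rank problem was treated with covering codes [6]. To our knowledge, the width required by an arbitrary dataset has remained open.

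There is one evident obstruction. On a subset $S$ of the dataset $X$, a neuron has only $1+\dim\operatorname{aff}S$ effective parameters, so the width must be at least
$$\gamma(X):=\max_{\emptyset\ne S\subseteq X}\left\lceil\frac{|S|}{1+\dim\operatorname{aff}S}\right\rceil .\tag{1.1}$$
Is this the only obstruction? We show that it is, up to a constant factor. Our contributions are the following.

(i) For every finite $X\subset\mathbb R^d$, width $224\,\gamma(X)$ suffices to fit all real labels. Width $2\gamma(X)+4(d+1)$ suffices as well, and here the factor $2$ cannot be lowered. As $\gamma(X)$ is computable in polynomial time [9], the optimal width can be approximated efficiently within a constant factor.

(ii) We evaluate $\gamma(X)$ for data drawn from several low-dimensional components, and bound it for quantized data. For example, sparse vectors with evenly used supports need the same order of width as points in general position.

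(iii) For labels in $\mathbb R^k$, the optimal width is within an absolute constant factor of $\max_S k|S|/(k+\dim\operatorname{aff}S)$, for all $X$ and $k$.

We have not optimized the constant $224$, and we give no bound on the size of the weights.

Section 2 proves the width bounds. Section 3 applies them to low-dimensional datasets, and Section 4 treats vector-valued labels. Appendix A collects notation. Appendix B contains the facts from matroid theory and incidence geometry that we use.

## 2 Width bounds

Let $X$ be a set of $n\ge1$ distinct points of $\mathbb R^d$. We absorb biases by identifying $z\in\mathbb R^d$ with $(z,1)\in V:=\mathbb R^{d+1}$. The set $X$ is then *simple*, meaning that its vectors are nonzero and pairwise nonparallel. Moreover, $\operatorname{rk}S=1+\dim\operatorname{aff}S$ for nonempty $S\subseteq X$. A network of width $m$ is a function
$$f(x)=\sum_{j=1}^m v_j\langle w_j,x\rangle_+,\qquad v_j\in\mathbb R,\quad w_j\in V.$$
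Let $W(X)$ be the least $m$ such that every $y\in\mathbb R^X$ is the restriction to $X$ of such a function.

Call $w\in V$ *regular* if $\langle w,x\rangle\ne0$ for all $x\in X$. For regular $w$ and a subspace $Z\subseteq V$, put
$$T_Z(w):=\Big\{\big(\mathbf 1_{\{\langle w,x\rangle>0\}}\langle u,x\rangle\big)_{x\in X}:\ u\in Z^\perp\Big\},\qquad T(w):=T_{\{0\}}(w).$$
Let $\tau(X)$ be the least $m$ such that $\sum_{j=1}^m T(w_j)=\mathbb R^X$ for some regular $w_1,\dots,w_m$. This is the least width at which the Jacobian of the outputs with respect to the parameters attains rank $n$.

**Theorem 2.1.** *Every nonempty finite set $X\subset\mathbb R^d$ satisfies:*

*(a) $\gamma(X)\le\tau(X)\le W(X)\le2\tau(X)$. At widths below $\tau(X)$, the realizable label vectors form a Lebesgue null set.*

*(b) $\tau(X)\le112\,\gamma(X)$.*

*(c) $\tau(X)\le\gamma(X)+2(d+1)$.*

*Remark 2.2 (Sharpness).* Since $\gamma(X)\ge n/(d+1)$, part (c) gives $\tau(X)=(1+o(1))\gamma(X)$ whenever $n/d^2\to\infty$. The factor $2$ in the bound on $W(X)$ is needed. For $n\ge2$ collinear points, $\gamma(X)=\lceil n/2\rceil$, while alternating labels require $n-1$ linear pieces and hence at least $n-2$ neurons.

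*Remark 2.3 (Other activations).* Let $\sigma$ be continuous, piecewise linear with finitely many pieces, and not affine. After rescaling into a neighborhood of a breakpoint, a ReLU neuron agrees on $X$ with a $\sigma$-neuron plus an affine function. Two more $\sigma$-neurons produce any affine function on $X$, so width $W(X)+2$ suffices. Conversely, a $\sigma$-neuron has $\operatorname{rk}S+1$ parameters on $S$, so width $\gamma(X)/2$ is necessary.

By Theorem B.1, $X$ splits into $\gamma(X)$ linearly independent sets. Such a partition does not suffice for Baum's construction, because the span of one class may contain points of the others. We therefore work with a more restrictive kind of partition. For the purposes of induction, we define it relative to a subspace $Z$, writing $\operatorname{rk}_ZS:=\dim(Z+\operatorname{span}S)-\dim Z$.

**Definition 2.4.** Let $X\subset V$ be finite, and let $Z\subseteq V$ be a subspace. The set $X$ is *$\gamma$-thin over $Z$* if $|S|\le\gamma\operatorname{rk}_ZS$ for all $S\subseteq X$. An *admissible $m$-coloring over $Z$* is an enumeration $x_1,\dots,x_n$ of $X$, together with a partition of $X$ into $m$ possibly empty color classes, such that

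- (A1) each color class is linearly independent modulo $Z$;
- (A2) for each $i$ and each color, $x_i$ lies outside the span of the points of that color among $x_1,\dots,x_{i-1}$.

In the terminology going back to Whitney [18], (A2) says that no color class contains a broken circuit with respect to the reversed enumeration. Theorem 2.1 rests on three lemmata. In each of them, $X\subset V$ is a finite simple set and $\gamma\in\mathbb N$.

**Lemma 2.5.** *If $X$ has an admissible $m$-coloring over $Z$, then $\sum_{j=1}^mT_Z(w_j)=\mathbb R^X$ for some regular $w_1,\dots,w_m$.*

*Proof.* Deferred to Subsection 2.1.

**Lemma 2.6.** *If $X$ is $\gamma$-thin over $Z$, then it has an admissible coloring over $Z$ with $112(\gamma-1)+1$ colors.*

*Proof.* Deferred to Subsection 2.2.

**Lemma 2.7.** *If $X$ is $\gamma$-thin over $\{0\}$, then $\tau(X)\le\gamma+2\operatorname{rk}X$.*

*Proof.* Deferred to Subsection 2.3.

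*Proof of Theorem 2.1.* (a) The restriction of $T(w)$ to $S$ has dimension at most $\operatorname{rk}S$. Hence $\tau(X)\operatorname{rk}S\ge|S|$, which gives the first inequality.

For arbitrary $w$ and regular $w'$ sufficiently close to $w$, we have $\langle w,x\rangle_+=\mathbf 1_{\{\langle w',x\rangle>0\}}\langle w,x\rangle$ on $X$. The labels realizable at width $m$ thus lie in a finite union of subspaces of the form $\sum_{j=1}^mT(w_j')$. These subspaces are all proper if $m<\tau(X)$. This proves the second inequality and the claim on null sets.

The third inequality is the finite-difference argument of [5]. For regular $w$ and small $\varepsilon>0$,
$$\mathbf 1_{\{\langle w,x\rangle>0\}}\langle u,x\rangle=\varepsilon^{-1}\big(\langle w+\varepsilon u,x\rangle_+-\langle w,x\rangle_+\big),\qquad x\in X.\tag{2.1}$$

(b), (c) The set $X$ is $\gamma(X)$-thin over $\{0\}$. Lemmata 2.5 and 2.6 give (b), and Lemma 2.7 gives (c). ∎

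### 2.1 Proof of Lemma 2.5

We assign one neuron to each color and one free sign to each point, and show that some choice of signs gives a nonsingular matrix. The signed average used below is a flag cochain in the sense of Varchenko and Gel'fand [16]. Colorings were used to certify related rank statements, for secant varieties, by Sturmfels and Sullivant [15].

Let $K_j$ be the set of indices of color $j$, and let $L_j:=\operatorname{span}\{x_i:i\in K_j\}$. By (A1), there are vectors $u_i\in Z^\perp$ with $\langle u_i,x_k\rangle=\mathbf 1_{\{i=k\}}$ whenever $i$ and $k$ have the same color. Every $x\in L_j$ equals $\sum_{k\in K_j}\langle u_k,x\rangle x_k$.

For $k\in K_j$, let $P_k$ be the set of $x\in X\cap L_j$ whose last nonzero coefficient in this expansion has index $k$. The sets $P_k$, $k\in K_j$, partition $X\cap L_j$, and (A2) gives
$$x_k\in P_k\subseteq\{x_1,\dots,x_k\}.\tag{2.2}$$

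Choose $h_j\in L_j^\perp$ with $\langle h_j,x\rangle\neq0$ for all $x\in X\setminus L_j$. For $s\in\{-1,1\}^n$, put
$$w_j(s):=h_j+\sum_{k\in K_j}\varepsilon^{\,n+1-k}s_ku_k .$$
For sufficiently small $\varepsilon>0$, all these vectors are regular. The sign of $\langle w_j(s),x\rangle$ is $\operatorname{sgn}\langle h_j,x\rangle$ if $x\notin L_j$, and it is $s_k\operatorname{sgn}\langle u_k,x\rangle$ if $x\in P_k$ with $k\in K_j$.

Let $M(s)$ be the $n\times n$ matrix whose $i$th column, for $i\in K_j$, is
$$\big(\mathbf 1_{\{\langle w_j(s),x\rangle>0\}}\langle u_i,x\rangle\big)_{x\in X}\in T_Z(w_j(s)).$$
Since $\langle u_i,\cdot\rangle$ vanishes on $P_k$ for $k\in K_j$ with $k<i$, this column has the form
$$b_i+\sum_{k\in K_j,\ k\ge i}s_kb_{ik},\qquad b_{ik}(x):=\tfrac12\langle u_i,x\rangle\operatorname{sgn}\langle u_k,x\rangle\,\mathbf 1_{\{x\in P_k\}},$$
where $b_i$ does not depend on $s$.

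Expanding by multilinearity expresses $\det M(s)$ as a polynomial in $s$ of degree at most $n$. The only monomial of degree at most $n$ in which every variable has odd exponent is $s_1\cdots s_n$. This monomial arises by selecting the term $s_{\pi(i)}b_{i\pi(i)}$ in column $i$, where $\pi$ is a permutation with $\pi(i)\ge i$ for all $i$. Only the identity has this property. Therefore,
$$2^{-n}\sum_{s\in\{-1,1\}^n}s_1\cdots s_n\det M(s)=\det(b_{11},\dots,b_{nn}).$$
By (2.2), the matrix on the right is triangular with diagonal entries $1/2$. Hence $M(s)$ is nonsingular for some $s$, and the corresponding vectors $w_j(s)$ are as required. ∎

### 2.2 Proof of Lemma 2.6

We color the points one at a time. To maintain (A2), we may add a point to a class only if no other uncolored point is parallel to it modulo the span of that class. The Sylvester–Gallai inequality shows that a typical addition creates only $O(\gamma)$ new parallelisms. We must also prevent these from piling up on the points that are colored last, and we do so by keeping the spans of the classes evenly spread.

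Two auxiliary results are needed.

**Lemma 2.8 (Splitting).** *Let $R\subset V$ be finite, let $\delta\in\mathbb N$, and let $F$ maximize $|S|-\delta\operatorname{rk}_ZS$ over $S\subseteq R$. Then $|F|\ge\delta\operatorname{rk}_ZF$, and $R\setminus F$ is $\delta$-thin over $Z+\operatorname{span}F$. In particular, $R\setminus F$ is disjoint from $Z+\operatorname{span}F$.*

*Proof.* Compare $F$ with $\emptyset$, and with $F\cup S$ for $S\subseteq R\setminus F$. ∎

Call a finite family $\mathcal L$ of subspaces of a finite-dimensional space, with repetitions allowed, *$\gamma$-balanced* if
$$\phi(G):=\gamma\dim G-\sum_{L\in\mathcal L}\dim(L\cap G)\ge0\quad\text{for every subspace }G.$$
Conditions of this type govern the finiteness of Brascamp–Lieb constants [4].

**Lemma 2.9 (Merging).** *Let $L_1,\dots,L_m$ and $\ell$ be $m+1$ members of a $\gamma$-balanced family, with $\dim\ell=1$. For all but at most $\gamma-1$ indices $j$, we have $\ell\not\subseteq L_j$, and the family remains $\gamma$-balanced when $L_j$ and $\ell$ are replaced by the single member $L_j+\ell$.*

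*Proof.* Call $G$ *tight* if $\phi(G)=0$. For all subspaces $L,G,H$,
$$\dim(L\cap G)+\dim(L\cap H)\le\dim(L\cap(G+H))+\dim(L\cap G\cap H).\tag{2.3}$$
Hence $\phi(G+H)+\phi(G\cap H)\le\phi(G)+\phi(H)$. If $G$ and $H$ are tight, it follows that $G+H$ is tight and that (2.3) is an equality for every member $L$ of the family.

Taking $L=\ell$ in this equality shows that the tight subspaces not containing $\ell$ are closed under sums. As $\{0\}$ is one of them, there is a largest one, $G_0$.

If $\ell\subseteq G_0+L_j$, then $\dim(L_j\cap(G_0+\ell))=\dim(L_j\cap G_0)+1$. If $q$ indices $j$ have this property, then, counting also the member $\ell$, we obtain $0\le\phi(G_0+\ell)\le\gamma-1-q$. Thus $q\le\gamma-1$.

Let $j$ be any other index, so that in particular $\ell\not\subseteq L_j$. The replacement lowers $\phi(G)$ by at most one, and it lowers $\phi(G)$ only if $\ell\not\subseteq G$ and $\ell\subseteq G+L_j$. Such a $G$ is not contained in $G_0$ and hence is not tight. As $\phi$ is integer-valued, $\phi(G)\ge1$. ∎

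*Proof of Lemma 2.6.* We use induction on $\gamma$, for all $X$ and $Z$ simultaneously. If $\gamma=1$, then $X$ is independent modulo $Z$, and one color suffices. Let $\gamma\ge2$, and put
$$g:=\gamma-1,\qquad m:=56g,\qquad\gamma':=\lceil\gamma/2\rceil<\gamma .$$
We use $m$ *primary* colors and $112(\gamma'-1)+1$ *secondary* colors. Since $\gamma'-1\le g/2$, there are at most $112g+1$ colors in total. Points are enumerated in the order in which they are colored.

**Step 1: Invariants.** Let $R$ be the set of uncolored points, and let $L_j$ be the span of the points that have received primary color $j$. A bar denotes the image in $V/Z$. Call $x,y\in R$ *$j$-equivalent* if $L_j+\mathbb Rx=L_j+\mathbb Ry$, and let $c_j(S)$ be the number of $j$-equivalence classes meeting $S$. We maintain the following properties.

- (I1) Each primary class is independent modulo $Z$. The family consisting of $\bar L_1,\dots,\bar L_m$ and the lines $\mathbb R\bar x$, $x\in R$, is $\gamma$-balanced.
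- (I2) $L_j\cap R=\emptyset$ for all $j$.
- (I3) $|S|-c_j(S)\le12g\dim(L_j\cap\operatorname{span}S)$ for all $j$ and all $S\subseteq R$.
- (I4) Each secondary class is independent modulo $Z+\operatorname{span}R$.

They hold initially, because $X$ is simple and $\gamma$-thin over $Z$. They are also preserved when points are deleted from $R$. While $R\neq\emptyset$, we apply Step 2 or Step 3.

**Step 2: The case $|R|\le\gamma'\operatorname{rk}_ZR$.** Apply Lemma 2.8 with $\delta=\gamma'$. The empty set does at least as well as $R$ in the maximization, so we can take $F\neq R$.

By the induction hypothesis, $R\setminus F$ has an admissible coloring over $Z+\operatorname{span}F$ with the secondary colors. Append it to the current coloring, and replace $R$ by $F$.

Properties (I1)–(I3) persist. In each secondary class, the old points are independent modulo $Z+\operatorname{span}R$. The new points lie in that subspace and are independent modulo $Z+\operatorname{span}F$. Thus (I4) persists too.

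**Step 3: The case $N:=|R|>\gamma'\operatorname{rk}_ZR$.** We give a primary color to one point. The quotient map is injective on each $L_j$. Applying (I1) to the image of $\operatorname{span}S$ therefore yields
$$|S|+\sum_{j=1}^m\dim(L_j\cap\operatorname{span}S)\le\gamma\operatorname{rk}_ZS,\qquad S\subseteq R.\tag{2.4}$$
Put $a_j:=\dim(L_j\cap\operatorname{span}R)$. Taking $S=R$ and using $\gamma\operatorname{rk}_ZR<2N$, we obtain
$$\sum_{j=1}^m a_j<N.\tag{2.5}$$
Since $\operatorname{rk}_ZS\le\operatorname{rk}S=\operatorname{rk}_{L_j}S+\dim(L_j\cap\operatorname{span}S)$, inequality (2.4) also gives
$$|S|\le\gamma\operatorname{rk}_{L_j}S+ga_j,\qquad S\subseteq R.\tag{2.6}$$

*Step 3.1: The cost of a point.* Fix $j$, and let $Y_j\subseteq R$ contain one point from each $j$-equivalence class. By (I2), we may regard $Y_j$ as a simple subset of $V/L_j$. A *plane* is a two-dimensional subspace $P$ of $V/L_j$ spanned by two points of $Y_j$, and we write $k_P:=|Y_j\cap P|$. For $x\in Y_j$, define
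$$\operatorname{cost}_j(x):=\sum_{P\ni x}(k_P-2).$$

Apply Lemma 2.8 to $Y_j$ over $L_j$ with $\delta=2g+1$, and call the maximizer $F_j$. By (2.6),
$$(2g+1)\operatorname{rk}_{L_j}F_j\le|F_j|\le(g+1)\operatorname{rk}_{L_j}F_j+ga_j .$$
Hence $\operatorname{rk}_{L_j}F_j\le a_j$, and
$$|F_j|\le(2g+1)a_j\le3ga_j.\tag{2.7}$$

The set $Y_j\setminus F_j$ is $(2g+1)$-thin over $L_j+\operatorname{span}F_j$, and therefore also over $L_j$. We claim that
$$\sum_{x\in Y_j\setminus F_j}\operatorname{cost}_j(x)\le6gN.\tag{2.8}$$
By Lemma B.3, applied to $Y_j\setminus F_j$ in $V/L_j$, the planes containing no point of $F_j$ contribute at most $4gN$.

Now fix $x\in Y_j\setminus F_j$, and consider a plane $P\ni x$ that meets $F_j$. It contains exactly one point of $F_j$, because $x\notin L_j+\operatorname{span}F_j$. The $k_P-2$ points of $Y_j\cap P$ other than this one and $x$ belong to $Y_j\setminus F_j$ and lie in $L_j+\operatorname{span}F_j+\mathbb Rx$. By thinness, this subspace contains at most $2g$ points of $Y_j\setminus F_j$ besides $x$. Distinct planes through $x$ share no other point of $Y_j$, so these planes contribute at most $2g$ to $\operatorname{cost}_j(x)$. This proves (2.8).

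*Step 3.2: Choice of a point and a color.* We discard a pair $(x,j)\in R\times\{1,\dots,m\}$ in each of the following cases.

1. The index $j$ is exceptional in Lemma 2.9, applied to the family in (I1) with $\ell=\mathbb R\bar x$. There are at most $gN$ such pairs.
2. The point $x$ is $j$-equivalent to another point of $R$. For fixed $j$, there are at most $2(N-c_j(R))\le24ga_j$ such points, by (I3).
3. The point $x$ lies in $F_j$. For fixed $j$, there are at most $3ga_j$ such points, by (2.7).
4. The point $x$ lies in $Y_j\setminus F_j$ and $\operatorname{cost}_j(x)>12g$. For fixed $j$, there are at most $N/2$ such points, by (2.8).

By (2.5), the number of discarded pairs is at most
$$gN+27g\sum_ja_j+\frac{mN}2<28gN+\frac{mN}2=mN.$$
Some pair $(x,j)$ therefore remains. The point $x$ is alone in its $j$-equivalence class, so $x\in Y_j$, and $\operatorname{cost}_j(x)\le12g$. Give $x$ the primary color $j$ and remove it from $R$.

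*Step 3.3: The invariants persist.* Property (I1) follows from Lemma 2.9. Property (I2) holds because no other point of $R$ was $j$-equivalent to $x$. Property (I4) is preserved by deletion, and so is (I3) for colors other than $j$.

To check (I3) for color $j$, let $L_j$ denote the span before the update. Two old equivalence classes merge exactly when they lie in a common plane through $x$, and such a plane $P$ merges $k_P-1$ classes into one. For every $S\subseteq R\setminus\{x\}$, the number $c_j(S)$ thus drops by at most $\operatorname{cost}_j(x)\le12g$.

If $c_j(S)$ drops at all, then two points of $S$ are independent modulo $L_j$ but dependent modulo $L_j+\mathbb Rx$. Some linear combination of them lies in $(L_j+\mathbb Rx)\setminus L_j$. The dimension on the right-hand side of (I3) then increases by one, and (I3) persists.

**Step 4: Admissibility.** Each application of Step 2 or Step 3 colors at least one point, so the process ends with $R=\emptyset$. Condition (A1) follows from (I1) and (I4). For primary colors, (A2) follows from (I2).

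Consider a secondary color and a point $y$. Let $R$ be the uncolored set and $J$ the class of that color just before the step that colors $y$. Let $J'\subseteq R$ be the set of points that receive the color during this step and precede $y$. If $y\in\operatorname{span}(J\cup J')$, then (I4) forces $y\in\operatorname{span}J'$. In Step 2, this contradicts the admissibility of the appended coloring. In Step 3, it is impossible because $J'=\emptyset$. Hence (A2) holds for all colors. ∎

### 2.3 Proof of Lemma 2.7

Suppose that $X\cap Z=\emptyset$. Call $w$ *generic for $(X,Z)$* if the equations $\langle\cdot,x\rangle=0$, $x\in X$, define distinct hyperplanes in the affine space $w+Z^\perp$. Equivalently, $\langle w,x-cy\rangle\ne0$ whenever $x,y\in X$ are distinct, $c\in\mathbb R$, and $x-cy\in Z$. Since $X$ is simple, every $w$ is generic for $(X,\{0\})$. It therefore suffices to prove the following claim.

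*Let $X$ be $\gamma$-thin over $Z$, let $r=\operatorname{rk}_ZX$, and let $m\ge\gamma+2r$. If $w_1,\dots,w_m$ are generic for $(X,Z)$, then there are regular $w_j'\in w_j+Z^\perp$ with $\sum_jT_Z(w_j')=\mathbb R^X$.*

We use induction on $r$. If $r=0$, then $X$ is empty. Let $r\ge1$, and fix a regular $h\in Z^\perp$. Put $w_m':=w_m+th$, with $t$ so large that $w'_m$ and $h$ have the same signs on $X$.

**Step 1: Removing bases.** Let $R\subseteq X$, and let $w$ be generic. We construct a regular $w'\in w+Z^\perp$ such that the set $B\subseteq R$ on which $w'$ and $h$ have opposite signs is a basis of $R$ modulo $Z$.

Start at $w+th$ with $t$ large, where $B=\emptyset$. While $|B|<\operatorname{rk}_ZR$, choose a direction orthogonal to $Z$ and $B$ but not to all of $R$. Moving in this direction or its opposite, we eventually cross the hyperplane of a point of $R$. The hyperplanes are distinct, so after a small perturbation of the starting point within $w+Z^\perp$ they are crossed one at a time. Stop just after the first crossing. This adds to $B$ one point outside $Z+\operatorname{span}B$.

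For the resulting $w'$, the restriction of $T_Z(w')+T_Z(w_m')$ to $R$ contains every function supported on $B$. To see this, use the same $u\in Z^\perp$ in both spaces and subtract.

Set $R_0:=X$ and $R_j:=R_{j-1}\setminus B_j$, where $w'_j$ and $B_j$ are obtained by applying the construction to $w_j$ and $R_{j-1}$. By induction on $j$, the space $T_Z(w_m')+\sum_{i\le j}T_Z(w_i')$ contains every function on $X$ that vanishes on $R_j$.

Stop at the first $k\ge1$ for which $\operatorname{rk}_ZR_k<r$ or $R_k$ is not $(\gamma-k)$-thin over $Z$. Then $k\le\gamma$, the set $R_k$ is $(\gamma-k+1)$-thin over $Z$, and $|R_k|\le(\gamma-k)r$. The number of unused vectors is
$$m-k-1\ge(\gamma-k+1)+2(r-1).\tag{2.9}$$
It remains to choose them so that their spaces, restricted to $R_k$, span $\mathbb R^{R_k}$. A final small perturbation then makes them regular on all of $X$.

**Step 2: Lowering the rank.** If $\operatorname{rk}_ZR_k<r$, the induction hypothesis applies by (2.9). Otherwise $\gamma-k\ge1$, and we apply Lemma 2.8 to $R_k$ with $\delta=\gamma-k$. The maximum is positive, whereas $|R_k|\le\delta r$. Hence the maximizer $F$ satisfies $0<\operatorname{rk}_ZF<r$. Put $Z':=Z+\operatorname{span}F$.

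First apply the induction hypothesis to $(F,Z)$ and the unused vectors. Then perturb the resulting vectors by small elements of $Z^\perp$, so that their signs on $F$ are unchanged and they become generic for $(R_k\setminus F,Z')$. This is possible: each of the finitely many conditions $\langle w,x-cy\rangle\ne0$ holds already if $x-cy\in Z$, and holds for almost every perturbation otherwise.

Now apply the induction hypothesis to $(R_k\setminus F,Z')$ and the same vectors. This changes them by elements of $(Z')^\perp$, so the spaces $T_Z(w_j')$ still span all functions on $F$. Their subspaces $T_{Z'}(w'_j)$ vanish on $F$ and span all functions on $R_k\setminus F$. Together, these facts give all of $\mathbb R^{R_k}$. ∎

## 3 Interpolation on low-dimensional datasets

Theorem 2.1 reduces the required width to the combinatorial quantity (1.1). We now evaluate this quantity for two classes of data on which general position typically fails.

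### 3.1 Unions of components and sparse vectors

Häberle and Bölcskei [11] count separable dichotomies on data made of components in which all subsets of positive measure have the same span. We use the affine version of their model.

**Assumption 3.1.** For $j=1,\dots,J$, the probability measure $\mu_j$ is concentrated on an affine subspace $E_j\subseteq\mathbb R^d$ of positive dimension and vanishes on every proper affine subspace of $E_j$. The set $X$ consists of $N_j\ge1$ draws from each $\mu_j$, all independent.

**Proposition 3.2.** *Under Assumption 3.1, almost surely $\gamma_0\le W(X)\le224\,\gamma_0$, where*
$$\gamma_0:=\max_{\emptyset\ne\mathcal J\subseteq\{1,\dots,J\}}\left\lceil\frac{\sum_{j\in\mathcal J}N_j}{1+\dim\operatorname{aff}\bigcup_{j\in\mathcal J}E_j}\right\rceil .$$

*Proof.* The draws are almost surely distinct. Taking for $S$ all draws from the components in $\mathcal J$ shows that $\gamma(X)\ge\gamma_0$.

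For the converse, we use the rank formula that underlies the dichotomy counts in [11], deriving it from Rado's theorem. Fix a subset $S$ of the draws. For $I\subseteq S$, let $E(I)$ be the union of the subspaces $E_j$ from which the points of $I$ are drawn. Every minor of the matrix with columns $S$ is affine in each point. By Assumption 3.1 and Fubini's theorem, it is almost surely nonzero unless it vanishes for all choices of the points in their subspaces. Theorem B.2 therefore gives, almost surely,
$$\operatorname{rk}S=\min_{I\subseteq S}\big(|S\setminus I|+\operatorname{rk}E(I)\big).$$
Since $|I|\le\gamma_0\operatorname{rk}E(I)$, we obtain $|S|\le\gamma_0\operatorname{rk}S$. Thus $\gamma(X)=\gamma_0$, and Theorem 2.1 applies. ∎

**Sparse vectors.** Let the $E_j$ be the $\binom ds$ coordinate subspaces of dimension $s\ge1$, each carrying the same number of points. A subfamily involving $t$ coordinates has at most $\binom ts$ members, and $\binom ts/(t+1)$ increases with $t\ge s$. Hence $\gamma_0=\lceil n/(d+1)\rceil$, exactly as in general position. In contrast, if one support carries a fraction $p$ of the data, then $\gamma_0\ge pn/(s+1)$, however large $d$ is.

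### 3.2 Quantized data

For data over a finite alphabet, no randomness is needed.

**Proposition 3.3.** *Let $X\subset\mathbb R^d$ consist of $n$ distinct points.*

*(a) If each coordinate takes at most $q\ge2$ values on $X$, then $W(X)\le224\lceil n/(1+\log_qn)\rceil$.*

*(b) If $X\subseteq\{0,1\}^d$ and every point has at most $s\ge1$ nonzero entries, then $W(X)\le224\lceil n^{1-1/s}\rceil$.*

*Proof.* A set $S\subseteq X$ of affine dimension $t$ projects injectively onto some $t$ coordinates. In case (a), this gives $|S|\le q^t$, so
$$\frac{|S|}{t+1}\le\frac{|S|}{1+\log_q|S|}\le\frac n{1+\log_qn}.$$
In case (b), it gives $|S|\le\sum_{i\le s}\binom ti\le(t+1)^s$, so $|S|/(t+1)\le n^{1-1/s}$. Now apply Theorem 2.1. ∎

By Theorem 2.1(a), the first bound has the optimal order for the full grid. For fixed $s$, the second has the optimal order for the set of all binary vectors with $s$ ones.

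## 4 Vector-valued labels

For labels in $\mathbb R^k$, the output weights $v_j$ are vectors, and a neuron can serve several outputs at once. Let $W_k(X)$ be the least width that realizes all such labelings of $X$. Counting parameters on subsets again gives the right order.

**Theorem 4.1.** *For every nonempty finite $X\subset\mathbb R^d$ and every $k\in\mathbb N$,*
$$\Gamma\le W_k(X)\le898\,\Gamma,\qquad\text{where }\ \Gamma:=\max_{\emptyset\neq S\subseteq X}\frac{k|S|}{k+\dim\operatorname{aff}S}.$$

*Proof.* On $S$, a neuron contributes a matrix $t\otimes v$, where $v\in\mathbb R^k$ and $t$ lies in one of finitely many subspaces of dimension at most $\operatorname{rk}S$. These matrices form a semialgebraic set of dimension at most $\operatorname{rk}S+k-1$. Sums of $m$ of them fill a space of dimension $k|S|$ only if $m(\operatorname{rk}S+k-1)\ge k|S|$. This is the lower bound.

For the upper bound, recall that $N$ distinct points can be fitted with $N$ neurons, for any $k$. Indeed, projecting them injectively onto a line and placing a breakpoint just before each point gives a nonsingular triangular matrix of hidden activations [20]. If $\operatorname{rk}X\le k$, then $n\le2\Gamma$, and we are done.

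Otherwise, taking for $S$ a set of $k$ independent points shows that $\Gamma\ge k/2$. Hence $\delta:=\lceil2\Gamma/k\rceil\le4\Gamma/k$. Apply Lemma 2.8 to $X$ over $\{0\}$ with this $\delta$. If the maximizer $F$ is nonempty, then
$$\frac{2\Gamma}k\operatorname{rk}F\le|F|\le\frac\Gamma k(\operatorname{rk}F+k-1).$$
It follows that $\operatorname{rk}F<k$ and $|F|\le2\Gamma$. Fit the labels on $F$ with $|F|$ neurons.

The set $X\setminus F$ is $\delta$-thin over $Z:=\operatorname{span}F$. By Lemmata 2.5 and 2.6 and identity (2.1), each output coordinate can be corrected on $X\setminus F$ with $224\delta$ further neurons. The corrections vanish on $F$, because the vectors $u$ in (2.1) lie in $Z^\perp$. The total width is at most $2\Gamma+224k\delta\le898\,\Gamma$. ∎

## A Notation

We write $\mathbb N$ for the positive integers, $t_+:=\max\{t,0\}$, and $\mathbf 1_{\{\cdot\}}$ for the indicator of a statement. The space of real functions on a finite set $X$ is $\mathbb R^X$. For a set $S$ of vectors, $\operatorname{span}S$ and $\operatorname{aff}S$ are its linear and affine hulls, with $\operatorname{span}\emptyset=\{0\}$, and $\operatorname{rk}S:=\dim\operatorname{span}S$. A set is independent modulo a subspace $Z$ if $\operatorname{rk}_ZS=|S|$. The orthogonal complement of $Z$ is $Z^\perp$.

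## B Matroid theorems and a Sylvester–Gallai inequality

We use two classical results on vectors in a finite-dimensional space.

**Theorem B.1 (Matroid partition, [9]).** *A finite set $Y$ of vectors can be partitioned into $\delta$ linearly independent sets if and only if $|S|\le\delta\operatorname{rk}S$ for all $S\subseteq Y$.*

**Theorem B.2 (Rado [14], deficiency form).** *Let $A_1,\dots,A_N$ be nonempty sets of vectors. The largest rank of a list $(a_1,\dots,a_N)$ with $a_i\in A_i$ equals*
$$\min_{I\subseteq\{1,\dots,N\}}\Big(N-|I|+\operatorname{rk}\bigcup_{i\in I}A_i\Big).$$

The next inequality is a version of the quantitative Sylvester–Gallai theorems of [1, 8]. We include a proof of the form we need. It uses the normalization of Barthe [2] and Forster [10], which Dvir and Hu [7] also applied to Sylvester–Gallai problems.

**Lemma B.3.** *Let $Y$ be a finite simple set in a real vector space, and let $\delta\in\mathbb N$ satisfy $|S|\le\delta\operatorname{rk}S$ for all $S\subseteq Y$. Then*
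$$\sum_Pk_P(k_P-2)\le2(\delta-1)|Y|,$$
*where $P$ ranges over the two-dimensional subspaces spanned by pairs from $Y$, and $k_P:=|Y\cap P|$.*

*Proof.* Assume that $Y\ne\emptyset$, and identify its span with $\mathbb R^D$. Partition $Y$ into $\delta$ independent sets by Theorem B.1, and extend each to a basis. Let $Y'$ be the resulting list of $\delta D$ vectors. By Hadamard's inequality, applied to each basis, the function
$$\Psi(A):=\sum_{y\in Y'}\log\|Ay\|^2-\delta\log\big((\det A)^2\big)$$
is bounded below on invertible matrices.

Fix $\theta\in(0,1)$, choose $A$ with $\Psi(A)\le\inf\Psi+\theta^2$, and put $\hat y:=Ay/\|Ay\|$. For a unit vector $u$, comparing $A$ with $(I-\theta uu^{\mathsf T})^{1/2}A$ gives
$$-\theta^2\le\sum_{y\in Y'}\log\big(1-\theta\langle u,\hat y\rangle^2\big)-\delta\log(1-\theta).$$
Since $\log(1-t)\le-t$, it follows that
$$\sum_{y\in Y}\langle u,\hat y\rangle^2\le\delta_\theta:=\theta-\delta\,\theta^{-1}\log(1-\theta).$$
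Taking $u=\hat x$ and summing over $x\in Y$, we obtain $\sum_{x\ne y}\langle\hat x,\hat y\rangle^2\le(\delta_\theta-1)|Y|$, where the sum runs over ordered pairs from $Y$.

For each $P$, the Gram matrix of the vectors $\hat y$, $y\in Y\cap P$, has rank two and trace $k_P$. The sum of its squared entries is therefore at least $k_P^2/2$, and the off-diagonal entries contribute at least $k_P(k_P-2)/2$. Every pair lies in exactly one $P$, so
$$\sum_Pk_P(k_P-2)\le2(\delta_\theta-1)|Y|.$$
The claim follows since $\delta_\theta\to\delta$ as $\theta\to0$. ∎

## References

[1] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Fractional Sylvester–Gallai theorems. *Proc. Natl. Acad. Sci. USA*, 110, 2013.

[2] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134, 1998.

[3] E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 4, 1988.

[4] J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.*, 17, 2008.

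[5] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. *NeurIPS*, 2020.

[6] M. A. Cueto, J. Morton, and B. Sturmfels. Geometry of the restricted Boltzmann machine. arXiv:0908.4425, 2009.

[7] Z. Dvir and G. Hu. Sylvester–Gallai for arrangements of subspaces. *Discrete Comput. Geom.*, 56, 2016.

[8] Z. Dvir, S. Saraf, and A. Wigderson. Improved rank bounds for design matrices and a new proof of Kelly's theorem. *Forum Math. Sigma*, 2, 2014.

[9] J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 69B, 1965.

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65, 2002.

[11] K. Häberle and H. Bölcskei. Function-counting theory for low-dimensional data structures. arXiv:2607.01010, 2026.

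[12] L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

[13] A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.*, 50, 2022.

[14] R. Rado. A theorem on independence relations. *Quart. J. Math.*, 13, 1942.

[15] B. Sturmfels and S. Sullivant. Combinatorial secant varieties. *Pure Appl. Math. Q.*, 2, 2006.

[16] A. N. Varchenko and I. M. Gel'fand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 21, 1987.

[17] R. Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. *SIAM J. Math. Data Sci.*, 2, 2020.

[18] H. Whitney. A logical expansion in mathematics. *Bull. Amer. Math. Soc.*, 38, 1932.

[19] C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

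[20] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.
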